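# The monotone rank of a Gaussian rank $d$ matrix is typically $d$ once both sides exceed $(1+\varepsilon)d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone rank of a matrix is the least rank compatible with the order of the entries in each column. It is meant to stand in for the rank of data that has passed through unknown monotone nonlinearities, but it can be smaller than that rank. We ask how much data is needed for the two to agree. Let $B$ be the product of independent $m\times d$ and $d\times n$ standard Gaussian matrices. For fixed $\varepsilon>0$ and $m,n\ge(1+\varepsilon)d$, we show that $B$ has monotone rank exactly $d$ with probability tending to one as $d\to\infty$. The size requirement is optimal to first order, whereas the Radon rank and the VC rank need exponentially large matrices to reach $d$. When $m$ and $n$ are also $O(d)$, the column orders approximately determine most of $B$. With high probability, every matrix of rank at most $d$ with these orders is close to $B$ in operator norm, after deleting a small fraction of the rows and columns and applying an affine map to each column. No boundedness or smoothness is assumed of the nonlinearities.

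## 1. Introduction

Instruments often report a quantity on a distorted scale, and the distortion may differ from one channel to the next. If we know only that each distortion is monotone, then the usable content of a data matrix is the order of the entries in each column. Lienkaemper [10] studies the following invariant of this information, which she attributes to Egger, Itskov, Wu and Yarosh.

**Definition 1.1.** The *monotone rank* $\operatorname{mRank}(A)$ is the least rank of a matrix $X$ for which there are monotone functions $f_1,\dots,f_n$ with $A_{ij}=f_j(X_{ij})$.

Suppose no column of $A$ has repeated entries. Negating a column does not change the rank, so $\operatorname{mRank}(A)$ is then the least rank of a matrix with the same strict column orders as $A$. If $A$ is a distorted copy of $B$, then $\operatorname{mRank}(A)\le\operatorname{rank}B$. The inequality can be strict.

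**Example 1.2.** The matrix
$$B=\begin{pmatrix}1&1&1\\2&4&8\\3&9&27\\4&16&64\end{pmatrix}$$
has rank three and monotone rank one. Rank can also be lost for lack of data. Subtracting the first row from all rows shows that an $m\times n$ matrix has monotone rank at most $\min(m-1,n)$.

**How large must a typical matrix of rank $d$ be for its monotone rank to equal $d$?** We first review what is known.

The Radon rank and the VC rank of [10] are lower bounds on monotone rank which become exact given enough data. However, they are at most $\log_2(mn)$ and $2\log_2m$, so they reach $d$ only on exponentially large matrices. Wu and Itskov [16] recover dimension from order data by topological methods, and Arias-Castro, Berenfeld and Kane [2] study uniqueness in ordinal embedding and unfolding. Both work in a large-sample or continuum limit with the dimension fixed. Counting sign patterns shows that unstructured sign or order data needs linear dimension [1, 3, 4], but these results do not identify a planted rank.

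The closest work we know is that of Lyu and Fu [11] on post-nonlinear mixtures. With infinitely many rows, and under genericity and dimension conditions, they show that twice differentiable distortions which leave a dense system of linear relations among the channels are affine. Their finite-sample version bounds second derivatives within a bounded class of neural networks. It does not give the rank.

We answer the question, to first order, for Gaussian factors. A *Gaussian rank $d$ matrix* is a product $B=PH_0^T$, where $P$ is $m\times d$, $H_0$ is $n\times d$, and all their entries are independent standard Gaussians. "With high probability" means with probability tending to one as $d\to\infty$.

**Theorem 1.** *Fix $\varepsilon>0$, and let $B$ be an $m\times n$ Gaussian rank $d$ matrix with $m,n\ge(1+\varepsilon)d$. With high probability, every matrix with the same column orders as $B$ has rank at least $d$. Thus $\operatorname{mRank}(A)=d$ for every $A$ obtained by applying strictly monotone functions to the columns of $B$.*

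By Example 1.2, the conclusion fails if $m\le d$ or $n<d$. If one function is applied to all entries, the *underlying rank* discussed in [10] lies between $\operatorname{mRank}(A)$ and $d$, so it also equals $d$.

The proof shows that the explanation of rank $d$ is approximately unique.

**Theorem 2.** *Fix $\varepsilon,\eta>0$, and let $B$ be an $m\times n$ Gaussian rank $d$ matrix with $(1+\varepsilon)d\le m,n\le d/\varepsilon$. With high probability, the following holds for every $X$ of rank at most $d$ with the same column orders as $B$. There are sets $I,J$ omitting at most $\eta d$ rows and $\eta d$ columns, and increasing affine functions $\varphi_j$, such that in operator norm*
$$\big\|(\varphi_j(X_{ij})-B_{ij})_{i\in I,j\in J}\big\|=O(d/\log d).$$

For comparison, all nonzero singular values of $B$ have order $d$.

The paper is organized as follows. Section 2 puts a competing matrix $X$ into a normal form. Section 3 shows that most columns of $X$ are nearly affine in the corresponding columns of $B$, apart from their extreme entries. Section 4 shows that the extreme entries cannot carry all of $X$. Section 5 shows that most slopes are nonnegligible and proves both theorems. Section 6 lists open questions, and the appendix proves two auxiliary lemmas.

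## 2. Column orders and normalized matrices

The main difficulty is that the entries of $X$ may live on very different scales.

**Example 2.1.** Replace the $k$th smallest entry of each column of $B$ by $t^{k-m}$, where $t>1$. This preserves the column orders. As $t\to\infty$, the matrix converges to one with a single nonzero entry per column. Every row that holds no column maximum disappears in the limit.

### 2.1. Conventions and tools

Until Section 5.3 we fix $0<\eta\le\varepsilon\le1/10$ and assume
$$(1+\varepsilon)d\le m\le d/\varepsilon,\qquad n=\lceil(1+\varepsilon)d\rceil .$$
Let $H$ be $H_0$ with its rows scaled to unit vectors $h_j$, and put $Z=PH^T$. Then $Z$ has the column orders of $B$. Given $H$, its rows $z_i$ are independent copies of $z=Hp$, where $p$ is standard Gaussian.

The constants $c,C>0$ may depend on fixed parameters such as $\varepsilon$ and $\eta$. We write $x\lesssim y$ for $x\le(\log d)^Cy$. All estimates are for large $d$ and are uniform in $X$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The rows of $H$ indexed by $J$ form $H_J$, and $D_\alpha$ is the diagonal matrix with diagonal $\alpha$. All projections are orthogonal.

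We use three published results.

* **(T1)** [5, Theorem 1(i)]. Let $Y_1,\dots,Y_k$ be jointly Gaussian centered vectors whose joint covariance is at most $q$ times its block diagonal part. For nonnegative $f_j$, we have $\mathbb E\prod_jf_j(Y_j)\le\prod_j(\mathbb Ef_j(Y_j)^q)^{1/q}$.
* **(T2)** [14, Corollary 2.4]. If $\xi$ is a standard Gaussian vector or a vector of independent uniform signs, then for all $W\neq0$ and $y$,
$$\Pr\big(\|W\xi-y\|<\tfrac12\|W\|_F\big)\le2\exp(-c\|W\|_F^2/\|W\|^2).$$
* **(T3)** [13, 15]. A list of $N$ real polynomials of degree at most $D$ in $t$ variables has at most $(CDN)^t$ sign patterns in $\{+,0,-\}^N$.

We also use three elementary facts.

* **(L1)** For any matrix $W$ and $t>0$, there is a subspace of codimension at most $t$ on which $\|Wv\|\le t^{-1/2}\|W\|_F\|v\|$.
* **(L2)** If $K'\subseteq K$ has codimension $t$, then the diagonal entries of the projection onto $K'$ are at most those for $K$, and the differences sum to $t$.
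* **(L3)** If all rows and columns of $W$ have $\ell_1$ norm at most $s$, then $\|W\|\le s$.

### 2.2. Typical properties of $Z$

**Lemma 2.2.** *Fix $\beta>0$. With high probability $\|P\|\le C\sqrt d$, $\|H\|\le3$, and $|h_j\cdot h_k|\le d^{-1/3}$ for $j\ne k$. Moreover:*

(a) *If $\big||J|-d\big|\ge\beta d$, then $H_J$ has $\min(|J|,d)$ singular values of size at least $c(\beta)$.*

(b) *If $|I|\ge(1+\beta)d$, then $P_I$ with its column means subtracted has $d$ singular values of size at least $c(\beta)\sqrt d$.*

*Proof.* The first assertions are standard, as is the fact that all rows of $H_0$ have length $(1+o(1))\sqrt d$.

For an $r\times s$ Gaussian matrix with $2\le r\le s$ and $k=s-r+1$, the least singular value is at most $t$ with probability at most $(et\sqrt s/k)^k$ [9, Proposition A.3]. If $k\ge\beta d$ and $t=c(\beta)\sqrt d$ with $c(\beta)$ small, this permits a union bound over all $I$ and $J$. For (b), the centered matrix has the singular values of an $(|I|-1)\times d$ Gaussian matrix. ∎

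We use this lemma for finitely many fixed $\beta$, and from now on we condition on $H$.

Divide $\mathbb R$ into $M=\lfloor m/\log^2d\rfloor$ intervals of equal Gaussian measure, called *cells*. The entries of a column of $Z$ are independent standard Gaussians. By Chernoff and union bounds, we may assume the following.

> **(Z)** All $|Z_{ij}|\le\log d$. Entries in the same column differ by more than $d^{-4}$. Each cell contains between $1$ and $3\log^2d$ entries of each column.

A *top list* of length $k$ in a column is the set of rows holding its $k$ largest entries. *Bottom lists* are defined in the same way.

**Lemma 2.3.** *For each $\beta>0$ there is $k_0$ such that the following holds with high probability. For every set $I$ of at least $\beta m$ rows, in all but $\beta d$ columns, every top or bottom list of length $k\ge k_0$ contains at least $\beta k/2$ rows of $I$.*

*Proof.* Fix $I$. Each column is in uniformly random order, so it fails with probability at most $q=2\sum_{k\ge k_0}e^{-\beta k/8}$. The columns have joint covariance $HH^T\otimes\mathrm{Id}\preceq9\,\mathrm{Id}$. By (T1), a given set of at least $\beta d$ columns all fail with probability at most $q^{\beta d/9}$. For large $k_0$ this is $o(2^{-m-n})$. ∎

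Given an integer $\Delta\ge1$, let $\Gamma$ be the set of positions $(i,j)$ for which $Z_{ij}$ lies in one of the first $\Delta$ or last $\Delta$ cells. We regard $\Gamma$ as a bipartite graph on the rows and columns.

**Lemma 2.4.** *Fix $\ell$ and suppose $\Delta\lesssim1$. With high probability, all degrees of $\Gamma$ are $\lesssim1$, and for all but $o(d)$ rows the ball of radius $\ell+1$ induces a tree.*

*Proof.* Each edge is present with probability $q=2\Delta/M$, where $1/m\le q\lesssim1/d$. Column degrees are bounded by (Z). The degree $N$ of a row satisfies $\mathbb Ee^{N/9}\le e^{2nq/9}$ by (T1), which bounds all row degrees.

Also by (T1), two given edges in one row are present with probability at most $q^{2/(1+d^{-1/3})}\le2q^2$. The rows are independent, so the expected number of cycles of length $2k$ is at most $(2mnq^2)^k$. Hence with high probability there are at most $\sqrt d$ cycles of length at most $2\ell+3$. Only $o(d)$ rows lie within distance $\ell+1$ of these cycles. ∎

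### 2.3. Normalization

We will scale the columns of $X$ so that each takes a definite part in the linear relations among them. The tool is a reweighting lemma of Cohen et al. [6], a relative of Forster's scaling [8]. We include a proof in the appendix.

**Lemma 2.5.** *Let $X$ have $n$ columns and rank at most $r$, and let $0<\lambda<1$. There is $\mu\in[0,1]^n$, with at most $r/(1-\lambda)$ coordinates different from $1$, such that the projection onto $\ker(XD_\mu)$ has all diagonal entries at least $\lambda$.*

Define $\lambda$ by
$$\frac d{1-\lambda}=n-\frac{\eta d}2.\tag{1}$$
Then $\lambda\ge\varepsilon/3$.

**Definition 2.6.** Given a constant $R$, an $m\times n$ matrix $X$ is *normalized* if:

* **(N1)** $\operatorname{rank}X\le d+1$;
* **(N2)** each column is a nondecreasing function of the corresponding column of $Z$, and its $\lceil m/2\rceil$th smallest entry is zero;
* **(N3)** $\sum_i\min(X_{ij}^2,1)\le R^2$ for every $j$;
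* **(N4)** the projection onto $\ker X$ has all diagonal entries at least $\lambda$;
* **(N5)** all but $\varepsilon d/4$ rows have norm at least $1$.

**Lemma 2.7.** *There is $R=R(\varepsilon,\eta)$ such that, with high probability, every matrix of rank at most $d$ with the column orders of $Z$ can be normalized by applying a nondecreasing affine function to each column.*

*Proof.* Let $\beta=\min(\varepsilon^2/4,\eta/6)$, take $k_0$ from Lemma 2.3, and put $R^2=2k_0+13/(\varepsilon\eta\beta)$.

Shift the columns to obtain (N1) and (N2). Scale them to obtain equality in (N3), and then apply Lemma 2.5. This gives (N4). By (1), equality in (N3) persists in at least $\eta d/3$ columns.

Let $I$ be the set of rows of norm less than $1$, and suppose $|I|\ge\beta m$. At least $\eta d/6$ of the columns with equality satisfy the conclusion of Lemma 2.3. In such a column, each set $\{i:X_{ij}^2>t\}$ is the disjoint union of a top list and a bottom list. Integrating over $0<t<1$ gives
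$$\sum_{i\in I}\min(X_{ij}^2,1)\ge\frac\beta2(R^2-2k_0).$$
The sum over these columns exceeds $d/\varepsilon\ge m$, contrary to the definition of $I$. Thus $|I|<\beta m\le\varepsilon d/4$. ∎

We fix this $R$ for the rest of the paper.

## 3. Second differences and the bulk of a column

### 3.1. From the observed rows to a new row

We first show that relations satisfied by the observed rows are approximately satisfied by a new row, with a probability that is not too small. The statement allows a sparse set of entries of arbitrary size.

Let $\mathbb G=d^{-4}\mathbb Z\cap[-d,d]$. Let $\mathcal G_k$ consist of the tuples $g=(g_1,\dots,g_n)$ in which each $g_j$ is of one of two kinds:

* an affine function with coefficients in $\mathbb G$;
* a right-continuous step function with at most $k$ jumps, whose values and jump locations lie in $\mathbb G$.

Then $|\mathcal G_k|\le\exp(Ckd\log d)$. We write $g(z)=(g_j(z_j))_j$ for a vector $z$, and $g(Z)=(g_j(Z_{ij}))_{ij}$.

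**Lemma 3.1.** *With high probability the following holds for all $1\le k\le d^2$, $d^{-2}\le\delta\le1$ and $w\ge1$. Suppose that*
$$X=g(Z)+E+S$$
*has rank at most $d+1$, where $g\in\mathcal G_k$, $\|E\|_F\le\delta\sqrt d$, and $S$ has at most $kd$ nonzero entries. Let $\Lambda$ project onto a subspace $K\subseteq\ker X$ on which $\|g(Z)v\|\le w\|v\|$ and $\|Ev\|\le w\delta\|v\|$. Then for some $y$,*
$$\Pr_z\big(\|\Lambda g(z)-y\|\le Cw\delta\big)\ge\exp(-Ck\log d).$$

*Proof.* Rounding up, we may take $\delta$ to be a power of two.

*A net for $S$.* Let $\Pi_S$ project $\mathbb R^{n+m}$ onto the graph $\{(v,Sv)\}$. There are at most $(mn+1)^{kd}$ possible supports. For a fixed support, the entries of $\Pi_S$ are rational functions of degree $O(n)$ in at most $kd$ variables, with positive denominator $\det(\mathrm{Id}+S^TS)$.

Compare each entry with every multiple of $d^{-12}$ in $[-1,1]$ and apply (T3). We obtain a deterministic set $\mathcal N_k$ of at most $\exp(Ckd\log d)$ projections, such that every $\Pi_S$ is within $d^{-10}$ of one of them in operator norm.

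*The union bound.* Fix $k$, $\delta$, $g$, some $\Pi\in\mathcal N_k$, and an ordering of the rows. Put $x_i=\Pi(g(z_i),e_i)$ and $C_0=16\varepsilon^{-5/2}$. Let $A_i$ be the set of $z$ with $\|z\|_\infty\le\log d$ such that
$$\Big\|\Pi(g(z),e_i)-\sum_{l\text{ before }i}c_lx_l\Big\|\le C_0\delta\quad\text{for some }(c_l)\text{ with }\sum c_l^2\le C_0^2.\tag{2}$$
This set depends only on the rows before $i$.

Call $i$ *surprising* if $z_i\in A_i$ although $\Pr_z(A_i)<q:=\exp(-C_1k\log d)$. Let $t=\lfloor\varepsilon d/3\rfloor$. The last $t$ rows are all surprising with probability at most $q^t$. For large $C_1$, a union bound shows that with high probability this happens for none of the choices fixed above.

*Choosing the ordering.* Now let $X$ be given, and choose $\Pi$ within $d^{-10}$ of $\Pi_S$. Put $x_i'=\Pi_S(g(z_i)+E_i,e_i)$, where $E_i$ is row $i$ of $E$. These vectors lie in the graph of $S$ and satisfy $x_i'\cdot(v,Sv)=(Xv)_i$. They therefore span a space of dimension at most $d+1$. Also $\sum_i\|x_i-x_i'\|^2\le4\delta^2d$.

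For a set $I$ of at least $m-t$ rows, let $Q$ project $\mathbb R^I$ onto the space of linear relations among $(x_i')_{i\in I}$. Then
$$\operatorname{tr}Q\ge\varepsilon d/2,\qquad\sum_i\Big\|\sum_lQ_{il}x_l\Big\|^2\le4\delta^2d.$$
At least $\varepsilon d/4$ indices have $Q_{ii}\ge\varepsilon^2/4$, and one of these has $\|\sum_lQ_{il}x_l\|\le4\delta/\sqrt\varepsilon$. Divide by $Q_{ii}$ and use $\sum_lQ_{il}^2=Q_{ii}$. This shows that $z_i$ satisfies (2) if $i$ is placed last in $I$.

Start with all rows and remove such an index $t$ times. We obtain an ordering in which $z_i\in A_i$ for each of the last $t$ rows. One of them is not surprising, so it has $\Pr_z(A_i)\ge q$.

*The conclusion.* For a unit vector $v\in K$ we have $Sv=-g(Z)v-Ev$, so $\|(v,Sv)\|\le3w$. Pair the vector in (2) with $(v,Sv)$. Replacing $\Pi$ by $\Pi_S$ costs $O(wd^{-7})$, and $(g(z_l),e_l)\cdot(v,Sv)=-(Ev)_l$. Hence
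$$|g(z)\cdot v+(Sv)_i|\le Cw\delta\qquad\text{for all }z\in A_i.$$
Take $y=-\Lambda S^Te_i$. ∎

### 3.2. Most columns are nearly affine

Lyu and Fu [11] differentiate a linear relation twice in order to isolate the nonlinearity. Our functions are not differentiable, so we use second differences, obtained by Cauchy–Schwarz decoupling as in [7]. The following test for affinity is proved in the appendix.

**Lemma 3.2.** *Fix $0<\kappa\le1/4$. For $a,a'\in\{0,1\}$ let $x^{aa'}=\sqrt{1-2\kappa}\,y+\sqrt\kappa(\xi_a+\xi'_{a'})$, where the five variables on the right are independent standard Gaussians. For measurable $f:\mathbb R\to[-1,1]$ and standard Gaussian $x$, put $\alpha=\mathbb E[xf(x)]$ and $b=\mathbb Ef(x)$. Then*
$$\mathbb E|f(x)-\alpha x-b|\lesssim\mathbb E\Big|\sum_{a,a'}(-1)^{a+a'}f(x^{aa'})\Big|+d^{-3}.$$

**Proposition 3.3.** *There is a deterministic $\Delta\lesssim1$ for which the following holds with high probability. For every normalized $X$ there are a set $J_1$ of $n-o(d)$ columns and numbers $\alpha_j\ge0$ and $b_j$, with $\alpha_j,|b_j|\lesssim d^{-1/2}$, such that*
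$$\sum_{j\in J_1}\ \sum_{i:(i,j)\notin\Gamma}|X_{ij}-\alpha_jZ_{ij}-b_j|\le\frac d{\log^3d}.\tag{3}$$
*Each term is at most $1$, and $\alpha_j=0$ if column $j$ vanishes.*

*Proof.* Let $Y$ be $X$ with its entries clipped to $[-1,1]$. By (N3), $S=X-Y$ has at most $R^2n$ nonzero entries. By (Z), we can write $Y_{ij}=g_j(Z_{ij})$, where $g_j$ is a nondecreasing right-continuous step function with jumps in $\mathbb G$ whose values all occur in column $j$ of $Y$.

Let $x$ lie in a cell other than the first or last. By monotonicity, $|g_j(x)|$ is at most every value of $|g_j|$ on one of the two neighboring cells. Each cell contains an entry of the column, so for standard Gaussian $x$,
$$\mathbb Eg_j(x)^2\le(2+2R^2)/M\lesssim1/d.\tag{4}$$

*Step 1: a coupling.* Divide the columns into three blocks $V_0,V_1,V_2$ of nearly equal size. We treat $V_0$; the other two blocks are handled in the same way.

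Any two blocks together have at most $3d/4$ columns. By Lemma 2.2(a), there are $d\times|V_0|$ matrices $U,U'$ of bounded norm with
$$H_{V_0}U=H_{V_0}U'=\mathrm{Id},\qquad H_{V_2}U=0,\qquad H_{V_1}U'=0.$$
Choose a constant $0<\kappa\le1/4$ so that $\mathrm{Id}-\kappa UU^T-\kappa U'U'^T\succeq0$. Let $p_0$ be a centered Gaussian vector with this covariance. Independently, take standard Gaussian vectors $\xi_0,\xi_1,\xi_0',\xi_1'$ in $\mathbb R^{V_0}$, and put
$$z^{aa'}=H(p_0+\sqrt\kappa\,U\xi_a+\sqrt\kappa\,U'\xi'_{a'}),\qquad\partial_jf=\sum_{a,a'}(-1)^{a+a'}f(z^{aa'}_j).$$
Each $z^{aa'}$ is distributed as $z$. If $j\notin V_0$, then $\partial_jf=0$. If $j\in V_0$, the four $j$th coordinates are distributed as in Lemma 3.2. Exchanging the $j$th coordinates of $\xi_0$ and $\xi_1$ negates $\partial_jf$ and changes none of the other second differences.

*Step 2: second differences are rarely large.* Let $s\in[d^{-2},1]$ be a power of two. We claim that, after omitting $O(d/\log^2d)$ columns,
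$$\sum_j\Pr(|\partial_jg_j|\ge s)\lesssim s^{-2/3}.\tag{5}$$

Put $\delta=s^{2/3}$. Round the values of $g_j$ toward zero to a set of $O(\delta^{-1}\log d)$ points of $\mathbb G$, so that the result $\tilde g_j$ satisfies
$$|\tilde g_j-g_j|\le c\delta(|g_j|+d^{-1/2}).\tag{6}$$
Then $X=\tilde g(Z)+E+S$ is a decomposition as in Lemma 3.1 with $k\lesssim1/\delta$.

By (L1), the lemma applies with $w\lesssim1$ to a subspace of $\ker X$ of codimension at most $2d/\log^2d$. Let $\Lambda$ be its projection. We omit the columns with $\Lambda_{jj}<\lambda/2$. By (N4) and (L2), there are $O(d/\log^2d)$ of them.

Lemma 3.1 gives $\Pr(\|\Lambda\tilde g(z)-y\|\le\rho)\ge q$, where $\rho\lesssim\delta$ and $\log(1/q)\lesssim1/\delta$. By two applications of Cauchy–Schwarz, all four $z^{aa'}$ satisfy this inequality with probability at least $q^4$. Thus the vector $u=(\partial_j\tilde g_j)_j$ satisfies
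$$\Pr(\|\Lambda u\|\le4\rho)\ge q^4.\tag{7}$$

For a power of two $t\in[s/2,4]$, let $N$ count the retained $j$ with $t\le|u_j|<2t$, and let $\bar N=\mathbb EN$. For $j\in V_0$, the variable $u_j$ depends only on the $j$th coordinates of $Hp_0,\xi_0,\xi_1,\xi_0',\xi_1'$. Since $Hp_0$ has covariance at most $9\,\mathrm{Id}$ and variances at least $1/2$ on $V_0$, (T1) applies with exponent $18$. It gives
$$\mathbb Ee^{-N/18}\le e^{-(1-1/e)\bar N/18},\qquad\text{so}\qquad\Pr(N<\bar N/2)\le e^{-c\bar N}.$$

Given all the $|u_j|$, the signs of the nonzero $u_j$ are independent and uniform by Step 1. Condition also on the signs of the coordinates not counted by $N$. Then $\Lambda u$ is a fixed vector plus $W\sigma$, where $\sigma$ is a uniform sign vector, $\|W\|\le2t$, and $\|W\|_F^2\ge\lambda t^2N/2$.

By (T2) and (7), either $\lambda t^2\bar N/4\le(8\rho)^2$ or $q^4\le3e^{-c\bar N}$. In both cases
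$$\bar N\lesssim\delta^2/s^2+1/\delta=2s^{-2/3}.$$
Sum this over $t$. By (4), (6) and Chebyshev's inequality, we also have $\sum_j\Pr(|\partial_jg_j-u_j|\ge s/2)\lesssim\delta^2/s^2$. This proves (5).

Let $J_1$ consist of the columns retained for all $s$ and all three blocks. It omits $O(d/\log d)$ columns. The sums over $j$ below are over $J_1\cap V_0$.

*Step 3: applying the affinity test.* Let $\tau\in[e^{-\sqrt{\log d}},1/4]$ be a power of two. The implicit constants below do not depend on $\tau$.

If $|g_j(z_j^{00})|>\tau$, then either $|\partial_jg_j|\ge\tau/2$, or $|g_j|>\tau/6$ at one of the other three points as well. Distinct points have correlation between $0$ and $1-\kappa$. Hence (T1) gives
$$\Pr(|g_j(x)|>\tau)\le\Pr(|\partial_jg_j|\ge\tau/2)+3\Pr(|g_j(x)|>\tau/6)^{2/(2-\kappa)}.$$
By (4), the last terms sum to $o(1)$. Thus $\sum_j\Pr(|g_j(x)|>\tau)\lesssim\tau^{-2/3}$.

Let $\hat g_j$ be $g_j$ clipped to $[-\tau,\tau]$. Then $|\partial_j\hat g_j|\le4\tau$, and $\partial_j\hat g_j=\partial_jg_j$ unless one of the four values is clipped. Integrating (5), we obtain
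$$\sum_j\mathbb E|\partial_j\hat g_j|\le\sum_j\mathbb E\min(|\partial_jg_j|,4\tau)+16\tau\sum_j\Pr(|g_j(x)|>\tau)\lesssim\tau^{1/3}.$$
Put $\alpha_j=\mathbb E[x\hat g_j(x)]$, $b_j=\mathbb E\hat g_j(x)$, and $r_j(x)=\hat g_j(x)-\alpha_jx-b_j$. Monotonicity gives $\alpha_j\ge0$, and (4) gives $\alpha_j,|b_j|\lesssim d^{-1/2}$. By Lemma 3.2, $\sum_j\mathbb E|r_j(x)|\lesssim\tau^{1/3}$.

*Step 4: returning to the observed rows.* For $x^-\le x\le x^+$, monotonicity gives
$$r_j(x^-)-\alpha_j(x-x^-)\le r_j(x)\le r_j(x^+)+\alpha_j(x^+-x).$$
Take $x=Z_{ij}$ outside the first two and last two cells, and average $x^\pm$ over the neighboring cells. By (Z), each cell holds $\lesssim1$ entries of the column, and the bounded cells have total length at most $2\log d$. Summing over these entries gives
$$\sum_{i,j}|r_j(Z_{ij})|\lesssim\sum_j\big(d\,\mathbb E|r_j(x)|+\alpha_j\big)\lesssim d\tau^{1/3}+\sqrt d.$$

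Choose $\tau$ of order $(\log d)^{-C}$, with $C$ large enough that the total over the three blocks is at most $d/\log^3d$. Put $\Delta=\lceil R^2/\tau^2\rceil+2$.

In each column, the entries with $|X_{ij}|>\tau$ form a top list and a bottom list of total length at most $R^2/\tau^2$. By (Z), they lie in $\Gamma$. Outside $\Gamma$ we therefore have $X_{ij}=\hat g_j(Z_{ij})$, which proves (3). Each term is at most $\tau+o(1)$. ∎

We fix this $\Delta$, and hence $\Gamma$.

## 4. Trees and the extreme entries

Proposition 3.3 allows all slopes to be negligible, as they are in Example 2.1. The matrix $X$ is then essentially supported on $\Gamma$. We rule this out by cutting off kernel vectors along the branches of a tree, which produces an approximate right inverse.

Let $\hat X$ be $X$ with each row of norm greater than $1$ rescaled to norm $1$. This preserves the rank and the kernel. Since $|\hat X_{ij}|\le\min(|X_{ij}|,1)$, the columns of $\hat X$ have norm at most $R$.

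**Lemma 4.1.** *There is a constant $\nu>0$ such that, with high probability, every normalized $X$ satisfies $\sum_{(i,j)\notin\Gamma}\hat X_{ij}^2>\nu^2d$.*

*Proof.* Write $\hat X=S+E$, with $S$ supported on $\Gamma$ and $E$ off $\Gamma$. Suppose that $\|E\|_F\le\nu\sqrt d$. Let $\Lambda$ project onto $\ker X$. Then $\|S\Lambda\|_F=\|E\Lambda\|_F\le\nu\sqrt d$.

The restriction of $(|S_{ij}|)$ to any subtree of $\Gamma$ has operator norm at most $1+R$. To see this, root the tree. The edges whose parent is a row form a matrix whose rows have disjoint supports, and the other edges form a matrix whose columns have disjoint supports.

Fix a large integer $\ell$. Let $I$ be the set of rows $i$ such that $\sum_jS_{ij}^2\ge1/2$ and the ball of radius $\ell+1$ about $i$ induces a tree. By (N5) and Lemma 2.4, for small $\nu$,
$$|I|\ge m-\varepsilon d/4-2\nu^2d-o(d)\ge m-\varepsilon d/3.$$

For $i\in I$ and a neighbor $j$ of $i$, define
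$$\psi(x)=\max\big(0,1-\operatorname{dist}(j,x)/\ell\big),$$
where distance is measured in $\Gamma$ with $i$ removed. Let $v^{ij}\in\mathbb R^n$ have coordinates $\psi(k)\Lambda_{kj}$. This vector has norm at most $1$, equals $\Lambda_{jj}$ at $j$, and vanishes at the other neighbors of $i$. For a row $l\ne i$,
$$(Sv^{ij})_l=\psi(l)(S\Lambda e_j)_l+\sum_kS_{lk}(\psi(k)-\psi(l))\Lambda_{kj}.$$
The function $\psi$ changes only along edges of the tree, and by at most $1/\ell$ along each. So $Sv^{ij}$, with coordinate $i$ removed, has norm at most $\|S\Lambda e_j\|+(1+R)/\ell$.

For fixed $i$, the branches belonging to different $j$ are disjoint. Hence the vectors $v^{ij}$ have disjoint supports, and so do the vectors $Sv^{ij}$ away from coordinate $i$. Put
$$v^i=\frac{\sum_jS_{ij}v^{ij}}{\sum_jS_{ij}^2\Lambda_{jj}}.$$
The denominator is at least $\lambda/2$ by (N4). Thus $\|v^i\|\le2/\lambda$, $(Sv^i)_i=1$, and
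$$\sum_{i\in I}\|Sv^i-e_i\|^2\le\frac8{\lambda^2}\sum_{i,j}S_{ij}^2\Big(\|S\Lambda e_j\|^2+\frac{(1+R)^2}{\ell^2}\Big)\le C(\nu^2+\ell^{-2})d.$$
Here $C$ does not depend on $\nu$ or $\ell$.

Let $Q$ project $\mathbb R^m$ onto the vectors that are supported on $I$ and orthogonal to the columns of $\hat X$. Then $QS=-QE$ and $\operatorname{tr}Q\ge|I|-d-1\ge\varepsilon d/2$. On the other hand, Cauchy–Schwarz gives
$$\operatorname{tr}Q=\sum_{i\in I}Qe_i\cdot(e_i-Sv^i)-\sum_{i\in I}E^TQe_i\cdot v^i\le C(\nu+1/\ell)d.$$
For small $\nu$ and large $\ell$ this is a contradiction. ∎

**Proposition 4.2.** *There is a constant $c_1>0$ such that, with high probability, every normalized $X$ has at least $c_1d$ columns $j\in J_1$ with $\alpha_j\ge c_1/\sqrt d$.*

*Proof.* For $j\in J_1$, let $x$ be the part of column $j$ of $X$ outside $\Gamma$, and let $r^j$ be its residual in (3). By (N2), at least $m/3$ coordinates of $x$ are nonnegative and at least $m/3$ are nonpositive. Therefore $\|x-b_j\mathbf1\|\ge|b_j|\sqrt{m/3}$, and
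$$\|x\|\le3\|x-b_j\mathbf1\|\le C\alpha_j\sqrt d+3\|r^j\|.$$
By Proposition 3.3, $\sum_j\|r^j\|^2=o(d)$.

If the conclusion failed, the sum in Lemma 4.1 would be at most $(Cc_1^2+R^2c_1+o(1))d$. For small $c_1$ this is less than $\nu^2d$. ∎

## 5. Slopes and exact rank

### 5.1. Most slopes are nonnegligible

We now apply Lemma 3.1 to affine functions. It shows that most relations among the columns of $X$ come from relations among the vectors $\alpha_jh_j$.

**Lemma 5.1.** *With high probability the following holds. Suppose that*
$$X=ZD_\alpha+\mathbf1b^T+E+S$$
*has rank at most $d+1$, where $|\alpha_j|,|b_j|\le d^{-0.49}$, $\sum|E_{ij}|\le d$, and $S$ is supported on $\Gamma$. Then every subspace $K\subseteq\ker X$ has a subspace of codimension $O(d^{0.9})$ whose projection $\Lambda$ satisfies*
$$\|H^TD_\alpha\Lambda\|_F\le Cd^{-0.04},\qquad\|(E+S)\Lambda\|_F\le Cd^{0.46}.$$

*Proof.* At most $d^{1.2}$ entries of $E$ have size at least $d^{-0.2}$. Move them into the sparse part. The rest of $E$ has Frobenius norm at most $d^{0.4}$. Round $\alpha$ and $b$ to $\mathbb G$, and absorb the rounding error into this remainder.

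We now have a decomposition as in Lemma 3.1, with $k=\lceil2d^{0.2}\rceil$, $\delta=2d^{-0.1}$, and $\|g(Z)\|_F\le Cd^{0.51}$. By (L1), the lemma applies with $w=Cd^{0.06}$ to a subspace $K_0\subseteq K$ of codimension at most $2d^{0.9}$.

Let $\Lambda_0$ project onto $K_0$, let $\tilde\alpha$ be the vector of rounded slopes, and put $W=\Lambda_0D_{\tilde\alpha}H$. For some $y$ and $\rho=Cd^{-0.04}$,
$$\Pr(\|Wp-y\|\le\rho)\ge\exp(-d^{0.3}).$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W$, and let $t=\lceil d^{0.4}\rceil$. We claim that $\sum_{i>t}\sigma_i^2\le4\rho^2$.

Otherwise, multiply $W$ on the left by a contraction which lowers its first $t$ singular values to $\sigma_t$. The resulting matrix $W'$ has $\|W'\|_F>2\rho$ and $\|W'\|_F^2\ge t\|W'\|^2$. Then (T2) bounds the probability above by $2e^{-ct}$, a contradiction.

Now pass to the vectors in $K_0$ that are orthogonal to $b$ and to the first $t$ left singular vectors of $W$. The first inequality follows, since replacing $\tilde\alpha$ by $\alpha$ costs $O(d^{-3})$. The second follows from $(E+S)\Lambda=-PH^TD_\alpha\Lambda$. ∎

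To apply this lemma to a set $J$ of columns, we replace the other columns by zero and take $K\subseteq\mathbb R^J$. Write $a_j=\sqrt d\,\alpha_j$ for $j\in J_1$, and $a_j=0$ otherwise.

**Lemma 5.2.** *With high probability, every normalized $X$ has at least $n-3\eta d/4$ columns with $a_j\ge1/\log d$.*

*Proof.* Let $\omega=\log\log d$. The number of disjoint intervals $[\theta/\omega,\theta)$ with $1/\log d\le\theta\le1/\omega$ tends to infinity. Choose one that contains only $o(d)$ of the $a_j$, and put $J=\{j:a_j\ge\theta\}$. By Proposition 4.2, $|J|\ge c_1d$.

Let $K$ consist of the vectors of $\ker X$ that vanish outside $J_1$ and on the columns with $a_j\in[\theta/\omega,\theta)$. Apply Lemma 5.1 to the columns $J_1$ and to $K$. This gives a projection $\Lambda$ onto a subspace of codimension $o(d)$ in $\ker X$, with $\|H^TD_a\Lambda\|_F\le Cd^{0.46}$.

The columns with $a_j<\theta/\omega$ contribute at most $3\sqrt n\,\theta/\omega$ to this norm. Hence the matrix $W=(D_a\Lambda)_J$ satisfies
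$$\|H_J^TW\|_F=o(\theta\sqrt d).\tag{8}$$

Fix a small constant $\beta>0$. By (N4) and (L2), $\|\Lambda_J\|_F^2\ge\lambda|J|-o(d)$. Also $\|\Lambda_J\|\le1$. It follows that $W$ has at least $\lambda|J|-\beta n-o(d)$ singular values of size at least $\theta\sqrt\beta$.

By Lemma 2.2(a), applied to a subset of $J$, the matrix $H_J^T$ has at least $\min(|J|,d)-\beta d-1$ singular values of size at least $c(\beta)$.

Suppose these two counts summed to more than $|J|+\beta d$. The corresponding singular subspaces of $\mathbb R^J$ would meet in dimension greater than $\beta d$. Then $H_J^TW$ would have at least $\beta d$ singular values of size at least $c(\beta)\theta\sqrt\beta$, contradicting (8). Therefore
$$\lambda|J|+\min(|J|,d)\le|J|+4\beta d.$$
Take $\beta<\min(\varepsilon c_1/12,\eta/20)$. Then $\lambda|J|>4\beta d$, which forces $|J|>d$. By (1),
$$|J|\ge(1-4\beta)(n-\eta d/2)\ge n-3\eta d/4.\qquad∎$$

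### 5.2. Removing the extreme entries

We now have more than $d$ columns with nonnegligible slopes. Their affine parts use up almost all of the available rank, and this leaves no room for a sparse correction in most rows.

**Proposition 5.3.** *With high probability, the following holds for every $X$ of rank at most $d$ with the column orders of $Z$. There are sets $I,J$ with $|I|=m-o(d)$ and $|J|\ge n-\eta d$, and increasing affine functions $\varphi_j$, such that*
$$\big\|(\varphi_j(X_{ij})-Z_{ij})_{i\in I,j\in J}\big\|\le2\sqrt d/\log d.$$

*Proof.* Normalize $X$ by Lemma 2.7. Keep the columns supplied by Lemma 5.2, and divide column $j$ by $a_j$. These columns are nonzero, so they are increasing affine images of the original ones. On them the new matrix has the form
$$X'=Z/\sqrt d+\mathbf1b'^T+E+S.$$
Here $|b_j'|\lesssim d^{-1/2}$, the matrix $S$ is supported on $\Gamma$, and $E$ is supported off $\Gamma$ with $\sum|E_{ij}|\le d/\log^2d$.

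Discard the $o(d)$ columns in which $E$ has $\ell_1$ norm greater than $1/\log d$. From now on all matrices are restricted to the remaining set $J$ of columns. It satisfies $|J|\ge n-4\eta d/5\ge(1+\varepsilon/5)d$.

Apply Lemma 5.1 with $K=\ker X'$, which has dimension at least $|J|-d-1$. We obtain a projection $\Lambda$ with
$$\operatorname{tr}\Lambda\ge|J|-d-O(d^{0.9}),\qquad\|H_J^T\Lambda\|_F+\|(E+S)\Lambda\|_F\le Cd^{0.46}.$$
Let $Q$ project onto $\ker H_J^T$, so that $\operatorname{tr}Q=|J|-d$. Lemma 2.2(a) gives $\|(\mathrm{Id}-Q)\Lambda\|_F\le Cd^{0.46}$. Hence
$$\|Q-\Lambda\|_F^2=\operatorname{tr}Q-\operatorname{tr}\Lambda+2\|(\mathrm{Id}-Q)\Lambda\|_F^2\le Cd^{0.92}.$$

Next discard the $o(d)$ rows in which $E$ has $\ell_1$ norm greater than $1/\log d$. By (L3), we then have $\|E\|\le1/\log d$.

Let $F$ be $E+S$ with each row of norm greater than $1$ rescaled to norm $1$. By Lemma 2.4, all rows and columns of $F$ have $\ell_1$ norm $\lesssim1$. Thus $\|F\|\lesssim1$, and
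$$\|FQ\|_F\le\|F\Lambda\|_F+\|F\|\,\|Q-\Lambda\|_F\lesssim d^{0.46}.\tag{9}$$

We claim that every $x\in\mathbb R^J$ satisfies
$$\|x\|\le C\big(\|Qx\|+\|x\|_1/\sqrt d\big).\tag{10}$$
Write $x=Qx+H_Ju$. Let $J'$ be $J$ without the $\lceil\varepsilon d/20\rceil$ coordinates where $|x_j|$ is largest. Then $\|x_{J'}\|\le C\|x\|_1/\sqrt d$. By Lemma 2.2(a),
$$c\|u\|\le\|H_{J'}u\|\le\|Qx\|+\|x_{J'}\|.$$
Since $\|x\|\le\|Qx\|+3\|u\|$, this proves (10).

Applying (10) to each row of $F$ and using (9) gives $\|F\|_F\lesssim d^{0.46}$. So all but $o(d)$ rows of $F$ have norm at most $d^{-0.03}$. Let $I$ be the set of these rows.

The rows in $I$ were not rescaled, and $E$ and $S$ have disjoint supports. Thus the entries of $S$ on $I$ have size at most $d^{-0.03}$, and (L3) gives $\|S_I\|\lesssim d^{-0.03}$. Therefore $\|(E+S)_I\|\le2/\log d$. Subtracting $\mathbf1b'^T$ from $X'$ and multiplying by $\sqrt d$ completes the proof. ∎

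### 5.3. Proofs of the main theorems

In both theorems we may decrease $\varepsilon$, so we assume $\varepsilon\le1/10$.

*Proof of Theorem 1.* By passing to a fixed submatrix, we may assume $m=n=\lceil(1+\varepsilon)d\rceil$. Let $X$ have rank at most $d$ and the column orders of $B$. Apply Proposition 5.3 with $\eta=\varepsilon/2$.

Let $\Pi$ project $\mathbb R^I$ onto the vectors with sum zero. By Lemma 2.2, the matrix $\Pi P_IH_J^T$ has $d$ singular values of size at least $c\sqrt d$. The matrix $\Pi(\varphi_j(X_{ij}))_{I\times J}$ is within $2\sqrt d/\log d$ of it, and so has rank at least $d$.

Since $\Pi$ removes the constant terms of the $\varphi_j$, this matrix is $\Pi X_{I\times J}$ times a diagonal matrix. Hence $\operatorname{rank}X\ge d$. ∎

*Proof of Theorem 2.* Cover the columns by at most $2/\varepsilon$ fixed blocks of size $\lceil(1+\varepsilon)d\rceil$, allowing overlaps. Apply Proposition 5.3 to each block, with $\min(\varepsilon,\eta\varepsilon/2)$ in place of $\eta$.

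Let $I$ be the intersection of the resulting row sets, and let $J$ be the union of the column sets. For each $j\in J$, take $\varphi_j$ from one block that retains it. At most $o(d)$ rows and $\eta d$ columns are omitted, and the error with respect to $Z$ has norm $O(\sqrt d/\log d)$.

Finally, $B$ is obtained from $Z$ by multiplying each column by a positive number of size $(1+o(1))\sqrt d$. Multiplying the $\varphi_j$ by the same numbers gives the result. ∎

## 6. Conclusion and Open Questions

For noiseless data with Gaussian factors and large $d$, monotone rank recovers the true rank on matrices only slightly larger than linear algebra itself requires. The exponential amount of data needed by the Radon rank and the VC rank is a limitation of those two bounds. Our proof keeps $\varepsilon$ fixed, and so does not locate the transition more precisely.

**Question 6.1.** How quickly must $N-d$ grow for an $N\times N$ Gaussian rank $d$ matrix to have monotone rank $d$ with high probability?

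We used $H$ only through the deterministic properties in Lemma 2.2. The Gaussian law of $P$ was used more heavily, in (T1) and in the coupling of Section 3.2.

**Question 6.2.** Does Theorem 1 hold when the rows of $P$ are drawn independently from an arbitrary isotropic log-concave distribution?

Finally, our argument gives no efficient way to certify the monotone rank of a particular matrix.

**Question 6.3.** Can $\operatorname{mRank}(B)\ge d$ be certified in polynomial time from the column orders, with high probability, when $m=n=\lceil(1+\varepsilon)d\rceil$?

## Appendix A. Reweighting and the affinity test

*Proof of Lemma 2.5.* Let $x_1,\dots,x_n$ be the columns of $X$. For $\zeta>0$, maximize
$$(1-\lambda)\sum_j\log t_j-\log\det G,\qquad G=\zeta\,\mathrm{Id}+\sum_jt_jx_jx_j^T,$$
over $t\in(0,1]^n$. The maximum exists because the function tends to $-\infty$ when any $t_j\to0$.

At a maximum, $t_jx_j^TG^{-1}x_j\le1-\lambda$, with equality whenever $t_j<1$. These quantities sum to at most $r$. Hence at most $r/(1-\lambda)$ of the $t_j$ differ from $1$. Also, for every $v$,
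$$2\sqrt{t_j}\,x_j\cdot v-v^TGv\le1-\lambda.$$

Let $\zeta\to0$ along a sequence on which $\sqrt{t_j}\to\mu_j$ and the set $\{j:t_j=1\}$ is constant. Then
$$\sup_v\big(2\mu_jx_j\cdot v-\|(XD_\mu)^Tv\|^2\big)\le1-\lambda.$$
The supremum is the $j$th diagonal entry of the projection onto the row space of $XD_\mu$. The kernel is the orthogonal complement of that space. ∎

*Proof of Lemma 3.2.* All $L^q$ norms are with respect to standard Gaussian measure. Let $T_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies the $k$th Hermite polynomial by $\rho^k$. It is a contraction on $L^1$. By Nelson's theorem [12], it is a contraction from $L^q$ to $L^2$ when $1<q\le2$ and $\rho^2\le q-1$.

Put $A=2T_{1-\kappa}-T_{1-2\kappa}$ and $F=f-Af$. Then $F(x^{00})$ is the conditional expectation of the second difference given $x^{00}$. It therefore suffices to show that $\|f-\alpha x-b\|_1\lesssim\|F\|_1+d^{-3}$.

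The eigenvalues $2(1-\kappa)^k-(1-2\kappa)^k$ of $A$ are nonnegative and nonincreasing in $k$. They equal $1$ for $k=0,1$, and $1-2\kappa^2$ for $k=2$. Since $F$ is orthogonal to the affine functions,
$$f-\alpha x-b=\sum_{t\ge0}A^tF\qquad\text{in }L^2.$$

Let $q=1+1/\log d$. As $|F|\le4$,
$$\|F\|_q\le4\|F\|_1^{1/q}\le4e^3(\|F\|_1+d^{-3}).$$
Choose $t_0=O(\log\log d)$ with $(1-\kappa)^{2t_0}\le q-1$. The operator $A^t$ is a combination of operators $T_\rho$ with $0\le\rho\le(1-\kappa)^t$, and the absolute values of its coefficients sum to at most $3^t$.

Thus $\|A^tF\|_1\le3^t\|F\|_1$ for $t<t_0$. For $t\ge t_0$,
$$\|A^tF\|_1\le\|A^tF\|_2\le(1-2\kappa^2)^{t-t_0}\,3^{t_0}\|F\|_q.$$
Since $3^{t_0}\lesssim1$, summing over $t$ proves the lemma. ∎
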